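\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.9cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\KL}{\operatorname{KL}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Every Sub-Gaussian Anytime Bound Is a KL Bound\\ When Time Counts Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a sub-Gaussian anytime confidence bound stays valid for bounded rewards when the squared deviation is replaced by the larger Bernoulli KL divergence. If time is the number of samples, it does not: a bound of level $\delta$ has worst-case error probability of exact order $\delta\log^{1/4}(1/\delta)/\sqrt{\log\log(1/\delta)}$. If time is the number of failures, every bound stays valid with the same $\delta$. We prove a similar lossless transfer for the empirical likelihood of nonnegative rewards. As a consequence, KL-based bandit algorithms can use sub-Gaussian thresholds with their constants unchanged.
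\end{abstract}

\section{Anytime KL Bounds from Sub-Gaussian Ones}

This paper gives a general way to turn sub-Gaussian anytime confidence bounds into bounds based on the KL divergence. The question comes from the lil-KLUCB algorithm of Mankoff, Nowak and T\'anczos \cite{MNT}, whose main ingredient is a KL counterpart of one iterated-logarithm bound. Their experiments compare it with two sub-Gaussian bounds. One comes from the same proof. The other is a sharper bound from \cite{KCG}, for which no KL counterpart is offered. This points to two shortcomings of the available theory:
\begin{enumerate}[leftmargin=*]
\item[(i)] There is a large catalogue of sub-Gaussian anytime bounds, tuned to different horizons and growth rates \cite{HRMS}, but each KL version has needed its own proof.
\item[(ii)] The explicit KL bounds that hold for all means \cite{MNT,Garivier,KK} have larger thresholds than their sub-Gaussian models. It is not clear how much of this loss is necessary.
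\end{enumerate}

To be concrete, let $\hat\mu_t$ be the average of $t$ rewards in $[0,1]$ with mean $\mu$. A sub-Gaussian anytime bound with threshold $f$ gives
\begin{equation}\label{eq:SG}
\P\big(\exists t:\ \hat\mu_t>\mu,\ 2t(\hat\mu_t-\mu)^2\ge f(t)\big)\le\delta .
\end{equation}
We would like to replace $2(\hat\mu_t-\mu)^2$ by $D(\hat\mu_t,\mu)$, where $D(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. The divergence is never smaller, and it is far larger for means near $0$ or $1$. We show that this substitution can multiply the error probability by a factor of order
\[
\frac{\log^{1/4}(1/\delta)}{\sqrt{\log\log(1/\delta)}}\ ,
\]
and by no more. The loss disappears if the threshold is read at the number of failures $t(1-\hat\mu_t)$:
\[
\P\big(\exists t:\ \hat\mu_t>\mu,\ tD(\hat\mu_t,\mu)\ge f\big(t(1-\hat\mu_t)\big)\big)\le\delta .
\]
The thresholds used in best-arm identification are typically nondecreasing. For these the literal substitution is therefore free as soon as one failure has been seen.

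The change of clock suits crowdsourcing tasks such as the caption contest studied in \cite{MNT}. For an upper confidence bound, successes and failures swap roles. A weak caption then pays an iterated logarithm in its total score, however many votes it has received.

Section~\ref{sec:main} states the results and compares them with earlier ones. Section~\ref{sec:clock} proves the lossless transfers, and Section~\ref{sec:sample} finds the cost of the literal substitution. Section~\ref{sec:bandit} returns to bandits. The remaining proofs are in the appendices.

\section{Problem Statement and Main Results}\label{sec:main}

Fix $\mu\in(0,1)$. Let $Y_1,Y_2,\dots\in[0,1]$ be adapted to a filtration $(\F_t)$, with $\E(Y_t\mid\F_{t-1})\le\mu$. Write $D^+(x,y)=D(x,y)\mathbf 1_{\{x>y\}}$ and
\[
\hat\mu_t=\frac1t\sum_{j\le t}Y_j ,\qquad K_t=tD^+(\hat\mu_t,\mu),\qquad V_t=\sum_{j\le t}(1-Y_j).
\]
We call $V_t$ the \emph{failure clock}. We also use the clipped versions $\tilde\mu_t=\min\{\hat\mu_t,1-1/t\}$ and $\tilde K_t=tD^+(\tilde\mu_t,\mu)$, which equal $\hat\mu_t$ and $K_t$ whenever $V_t\ge1$. Deviations below the mean are handled by passing to $1-Y_j$.

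We use the notion of a sub-Gaussian uniform boundary from \cite{HRMS}. A real adapted process $(G_t,Q_t)$, with $G_0=Q_0=0$ and $Q_t\ge0$, is a \emph{sub-Gaussian pair} if for every $\lambda\ge0$ the process $\exp(\lambda G_t-\lambda^2Q_t/2)$ is bounded above by a supermartingale with initial mean at most $1$. A Borel function $f:(0,\infty)\to(0,\infty]$ is a \emph{$\delta$-threshold} if every sub-Gaussian pair satisfies
\[
\P\big(\exists t:\ Q_t>0,\ G_t\ge\sqrt{2Q_tf(Q_t)}\big)\le\delta .
\]
We set $f(0)=\infty$. By Hoeffding's lemma $(2t(\hat\mu_t-\mu),t)$ is a sub-Gaussian pair, which gives \eqref{eq:SG}.

We will use three examples. First, Ville's inequality shows that for $c,T>0$ the \emph{line}
\begin{equation}\label{eq:line}
f_{c,T}(v)=c\,\frac{(v+T)^2}{4vT}=c\cosh^2\Big(\tfrac12\log\tfrac vT\Big)
\end{equation}
is an $e^{-c}$-threshold (take $\lambda^2=2c/T$). Second, for a probability measure $F$ on $(0,\infty)$, the \emph{mixture} threshold defined by
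\begin{equation}\label{eq:mix}
\int\exp\big(\lambda\sqrt{2vf(v)}-\lambda^2v/2\big)F(d\lambda)=1/\delta
\end{equation}
is a $\delta$-threshold \cite[Lemma~2]{HRMS}. Third, so is the \emph{stitched} threshold \cite[Theorem~1]{HRMS}, which we take to be infinite on $(0,1)$ and
\begin{equation}\label{eq:stitch}
f(v)=1.445\big(\log\log(2v)+0.72\log(5.2/\delta)\big),\qquad v\ge1 .
\end{equation}

\begin{theorem}\label{thm:clock}
Let $G_t=\sgn(\hat\mu_t-\mu)\sqrt{2V_t\,tD(\hat\mu_t,\mu)}$. Then $(G_t,V_t)$ is a sub-Gaussian pair. For every $\delta$-threshold $f$ the following hold.
\begin{itemize}
\item[(i)] $\P(\exists t:\ K_t\ge f(V_t))\le\delta$, and $\P(\exists t:\ \tilde K_t\ge f(\max\{V_t,1\}))\le\delta$.
\item[(ii)] If $f$ is nondecreasing on $[1,\infty)$, then $\P(\exists t:\ \tilde K_t\ge f(t))\le\delta$.
\item[(iii)] If $f$ is nondecreasing on $[1,\infty)$, then $\P(\exists t:\ K_t\ge f(t))\le\delta+e^{1-f(1)}$.
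\end{itemize}
\end{theorem}

For general thresholds the sample size cannot serve as the clock. Let
\[
P^*(\delta)=\sup\ \P\big(\exists t:\ K_t\ge f(t)\big),
\]
where the supremum is over all $\mu\in(0,1)$, all reward sequences as above and all $\delta$-thresholds $f$.

\begin{theorem}\label{thm:price}
There are universal constants $c_0,c_1>0$ such that for all $\delta\le0.01$,
\[
c_0\,\delta\,\frac{\log^{1/4}(1/\delta)}{\sqrt{\log\log(1/\delta)}}\ \le\ P^*(\delta)\ \le\ c_1\,\delta\,\frac{\log^{1/4}(1/\delta)}{\sqrt{\log\log(1/\delta)}}\ .
\]
The lower bound is attained by independent Bernoulli rewards and a line.
\end{theorem}

The statistic $K_t$ uses only the sample mean. With ratings in $\{0,1/2,1\}$ one can do better with the empirical likelihood, and this too has a clock in which nothing is lost. Put $\xi_j=Y_j/\mu-1$. At time $t$, set $\xi_0=-1$ if none of $Y_1,\dots,Y_t$ is zero, and $\xi_0=0$ otherwise. In words, the sample carries one fictitious zero until a real one arrives. Define
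\[
\Phi_t(\gamma)=\sum_{j=0}^t\log(1+\gamma\xi_j),\qquad h(\gamma)=\frac{\gamma}{1-\gamma}+\log(1-\gamma),\qquad \gamma\in[0,1).
\]
The function $\Phi_t$ is strictly concave and tends to $-\infty$ at $1$, so it has a unique maximizer $\gamma_t$. Let $\Lambda_t=\Phi_t(\gamma_t)$, and when $\Lambda_t>0$ let
\[
W_t=\Lambda_t/h(\gamma_t).
\]
Once a zero has been observed, $\Lambda_t/t$ is the empirical $\KL_{\inf}$ of Honda and Takemura \cite{HT}, and $\Lambda_t\ge K_t$ by Jensen's inequality \cite[Proposition~1]{OJ}. The next result needs no upper bound on the rewards.

\begin{theorem}\label{thm:EL}
Let $\mu>0$ and let $Y_t\ge0$ be adapted with $\E(Y_t\mid\F_{t-1})\le\mu$. There is a sub-Gaussian pair that equals $(\sqrt{2W_t\Lambda_t},W_t)$ whenever $\Lambda_t>0$. Hence every $\delta$-threshold $f$ satisfies
\[
\P\big(\exists t:\ \Lambda_t>0,\ \Lambda_t\ge f(W_t)\big)\le\delta .
\]
Moreover $1\le W_t\le1+\sum_{j=1}^t\xi_j^2$ whenever $\Lambda_t>0$.
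\end{theorem}

\begin{remark}
The transfers apply to $\delta$-thresholds, which include the bounds obtained by peeling or by mixing exponential supermartingales. We make no claim about boundaries that are only known to be valid for exactly Gaussian data. The constants in Theorem~\ref{thm:price} are not optimized.
\end{remark}

\subsection{Comparison with previous work}

For comparison we record one explicit consequence of Theorem~\ref{thm:clock}, with no clipping and no change of clock.

\begin{corollary}\label{cor:LIL}
For $\delta\in(0,1)$ and $\eta>0$ let
\[
a(t)=\log\frac{3+1/\eta}{\delta}+\log\log(et)+(1+\eta)\log\log\big(e\log(et)\big).
\]
Then $\P\big(\exists t:\ K_t\ge a(t)+\tfrac12\log(2a(t))\big)\le\delta$.
\end{corollary}

Write $\ell=\log(1/\delta)$. For large $\ell$ and $t$ this threshold is at most
\[
\ell+\tfrac12\log\ell+\log\log t+(\tfrac32+\eta)\log\log\log t+O_\eta(1),
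\]
uniformly in $\mu$. For Bernoulli rewards, the integral test for the law of the iterated logarithm \cite{Feller} shows that the coefficient $3/2$ cannot be lowered.

Theorem~3 of \cite{MNT} has the threshold $c(N)\log(\kappa(N)\log_2(2t)/\delta)$, with a multiplier $c(N)>1$. Kaufmann and Koolen \cite{KK} treat all one-parameter exponential families and sums over several arms. Their threshold is about $\ell+4\log(1+\ell+\sqrt{2\ell})+3\log(1+\log t)$, and they obtain smaller ones for Gaussian and Gamma arms. Shin, Ramdas and Rinaldo \cite{SRR} give further iterated-logarithm bounds for likelihood ratio statistics. Table~\ref{tab:thr} compares some values. Bernoulli likelihood ratios can also be mixed directly and inverted numerically \cite{HRMS}. Our bounds do not beat that approach, since the proof compares with such mixtures. They show that it never does worse than the corresponding Gaussian formula.

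\begin{table}[h]
\caption{One-sided thresholds for $tD(\hat\mu_t,\mu)$ at $\delta=0.01$. The last row uses the clipped mean. For small deviations, the shrunken variant in \cite[Theorem~2]{MNT} behaves like $0.82$ times the first row.}
\label{tab:thr}
\centering
\begin{tabular}{l|ccc}
\toprule
$t$ & $10^2$ & $10^4$ & $10^6$\\
\midrule
\cite[Theorem~3]{MNT}, $N=8$ & 15.1 & 16.1 & 16.7\\
\cite{KK}, one arm & 19.0 & 20.8 & 21.9\\
Corollary~\ref{cor:LIL}, $\eta=1$ & 11.2 & 12.2 & 12.9\\
Theorem~\ref{thm:clock}(ii) with \eqref{eq:stitch} & 8.9 & 9.8 & 10.4\\
\bottomrule
\end{tabular}
\end{table}

Two lines of work are closest to Theorem~\ref{thm:clock}. Garivier \cite{Garivier} bounds the probability of reaching a constant level $x$ before time $n$ by $2e\lceil x\log n\rceil e^{-x}$. He improves the factor $x$ to the Gaussian order $\sqrt x$ when the rate function is log-concave. Our proof also rests on a shape condition. The Bernoulli rate function violates both conditions near the endpoint, and the change of clock repairs this. At a fixed sample size, Zubkov and Serov \cite{ZS} compare the signed root of the binomial likelihood ratio with a Gaussian variable. Harremo\"es \cite{Har} does the same for negative binomial and Gamma laws, and uses waiting times to pass to binomial and Poisson laws. Theorem~\ref{thm:clock} can be read as a counterpart of these comparisons for the whole process. We know of no precedent for Theorem~\ref{thm:price}.

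Anytime bounds for the empirical likelihood have been derived from regret bounds for particular mixtures of bets \cite{OJ,AR}. There is also an asymptotic law of the iterated logarithm \cite{RR}, and a bound with no regret term at a fixed sample size \cite{Ming}. Theorem~\ref{thm:EL} covers all thresholds at once, with no remainder. Its proof compares $\Phi_t$ with a linear function plus a multiple of $\log(1-\gamma)$, as does an inequality of Fan, Grama and Liu \cite{FGL}. They match the two curves at $\gamma=0$. We match them at the maximizer, which preserves $\Lambda_t$ exactly.

\section{Anytime Confidence Bounds by a Change of Clock}\label{sec:clock}

Both transfers rest on the following fact. If a rate function has decreasing curvature, its tangent lines dominate Gaussian log-likelihood ratios.

\begin{lemma}\label{lem:tangent}
Let $I\in C^3(0,\infty)$ satisfy $I''>0$, $I'''\le0$ and $I(r_0)=I'(r_0)=0$. Put $g(r)=\sgn(r-r_0)\sqrt{2I(r)}$. Then for all $s>r_0$ and $r>0$,
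\[
g(s)g(r)-\tfrac12g(s)^2\le I(s)+I'(s)(r-s).
\]
\end{lemma}

\begin{proof}
From $gg'=I'$ we get $g^3g''=2II''-(I')^2$ for $r\ne r_0$. The right side vanishes at $r_0$ and has derivative $2II'''\le0$. So it is nonnegative where $g<0$ and nonpositive where $g>0$, and $g''\le0$ on both sides of $r_0$. Also $g'$ tends to $\sqrt{I''(r_0)}$ from both sides. Hence $g$ is concave. Multiply $g(r)\le g(s)+g'(s)(r-s)$ by $g(s)>0$ and subtract $g(s)^2/2=I(s)$.
\end{proof}

From now on write $H(x)=D(x,\mu)$. For $q\in(\mu,1)$, the tangent to $H$ at $q$ is the increasing function
\[
A_q(x)=x\log\frac q\mu+(1-x)\log\frac{1-q}{1-\mu}=H(x)-D(x,q).
\]
By Hoeffding's convexity argument \cite{Hoeffding}, $e^{A_q(Y_t)}\le Y_t\frac q\mu+(1-Y_t)\frac{1-q}{1-\mu}$, and the right side has conditional mean at most $1$. Therefore
\[
M_t^q=\exp\big(tA_q(\hat\mu_t)\big),\qquad M_0^q=1,
\]
is a supermartingale. Lemma~\ref{lem:tangent} does not apply to $H$, whose curvature blows up at $1$. It does apply to the rate function of the number of successes between two failures.

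\begin{proof}[Proof of Theorem~\ref{thm:clock}]
Let $r_0=\mu/(1-\mu)$ and $I(r)=(1+r)H\big(\frac r{1+r}\big)$. Then
\[
I'(r)=\log\frac{r}{(1+r)\mu},\qquad I''(r)=\frac1{r(1+r)},
\]
so Lemma~\ref{lem:tangent} applies. By continuity it also holds at $r=0$.

Fix $\lambda>0$. Since $I(r)\to\infty$ as $r\to\infty$, there is an $s>r_0$ with $g(s)=\lambda$. Put $q=s/(1+s)$. The tangent to $I$ at $s$ is $r\log\frac q\mu+\log\frac{1-q}{1-\mu}$. For $x\in[0,1)$, apply the lemma at $r=x/(1-x)$ and multiply by $v=t(1-x)$. Since $vI(r)=tH(x)$, we obtain
\begin{equation}\label{eq:dom}
\lambda\sgn(x-\mu)\sqrt{2v\,tH(x)}-\tfrac12\lambda^2v\ \le\ tA_q(x).
\end{equation}
This also holds at $x=1$, where the left side is zero.

Taking $x=\hat\mu_t$ gives $\exp(\lambda G_t-\lambda^2V_t/2)\le M^q_t$, and $q$ depends only on $\lambda$ and $\mu$. So $(G_t,V_t)$ is a sub-Gaussian pair. If $K_t\ge f(V_t)$, then $V_t>0$ and $G_t\ge\sqrt{2V_tf(V_t)}$. This proves the first bound in (i).

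For the second, take $x=\tilde\mu_t$ in \eqref{eq:dom}. Then $v=\max\{V_t,1\}$ and $A_q(\tilde\mu_t)\le A_q(\hat\mu_t)$, so the same argument applies. Part (ii) follows because $1\le\max\{V_t,1\}\le t$. Part (iii) needs one more supermartingale for the times with $V_t<1$, and is proved in Appendix~\ref{app:clock}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:EL}]
The function $h(\gamma)=\sum_{m\ge2}(1-1/m)\gamma^m$ increases from $0$ to $\infty$. Given $\lambda>0$, choose $\gamma\in(0,1)$ with $h(\gamma)=\lambda^2/2$. The process $e^{\Phi_t(\gamma)}$ is at most the supermartingale $\prod_{j=1}^t(1+\gamma\xi_j)$. It therefore suffices to find a pair, not depending on $\lambda$, with $\lambda G_t-\lambda^2Q_t/2\le\Phi_t(\gamma)$.

When $\Lambda_t=0$, take $(G_t,Q_t)=(-(t+1),t+1)$. The series for $h$ gives $\lambda\ge\gamma$ and $\lambda^2/2\ge-\gamma-\log(1-\gamma)$. Hence $\lambda G_t-\lambda^2Q_t/2\le(t+1)\log(1-\gamma)\le\Phi_t(\gamma)$.

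Now let $\Lambda_t>0$, so that $\gamma_t\in(0,1)$ and $\Phi_t'(\gamma_t)=0$. Put $J(y)=\Phi_t(y)-y\Phi_t'(y)$. Then $J(0)=h(0)=0$ and
\[
\frac{J'(y)}{h'(y)}=\sum_{j=0}^t\xi_j^2\Big(\frac{1-y}{1+y\xi_j}\Big)^2 .
\]
Since $\xi_j\ge-1$, each term is nonincreasing in $y$ and at most $\xi_j^2$. At least one term has $\xi_j=-1$ and so equals $1$. The ratio $J(y)/h(y)$ is the $h'$-weighted average of $J'/h'$ over $[0,y]$. It is thus nonincreasing and lies between $1$ and $\sum_{j=0}^t\xi_j^2$. Its value at $\gamma_t$ is $W_t$, which proves the bounds on $W_t$.

Consider the curve
\[
\Psi(y)=W_t\Big(\frac{y}{1-\gamma_t}+\log(1-y)\Big).
\]
It satisfies $\Psi(\gamma_t)=\Lambda_t$ and $\Psi(y)-y\Psi'(y)=W_th(y)$. Consequently
\[
\frac{d}{dy}\,\frac{\Phi_t(y)-\Psi(y)}{y}=\frac{W_th(y)-J(y)}{y^2}.
\]
This is nonpositive for $y<\gamma_t$ and nonnegative for $y>\gamma_t$. So $(\Phi_t(y)-\Psi(y))/y$ is smallest at $\gamma_t$, where it vanishes. Thus $\Phi_t\ge\Psi$ on $(0,1)$.

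Finally, apply Lemma~\ref{lem:tangent} to $I(r)=r-1-\log r$, with $r_0=1$, $s=1/(1-\gamma)$ and $r=1/(1-\gamma_t)$. Here $I(s)=h(\gamma)$, $I(r)=h(\gamma_t)$ and $I(s)+I'(s)(r-s)=\Psi(\gamma)/W_t$. Multiplying by $W_t$ gives
\[
\lambda\sqrt{2W_t\Lambda_t}-\tfrac12\lambda^2W_t\le\Psi(\gamma)\le\Phi_t(\gamma).\qedhere
\]
\end{proof}

The level $\delta$ in these two theorems cannot be lowered. Rescaling a sub-Gaussian pair shows that if $f$ is a $\delta$-threshold, then so is $v\mapsto f(\epsilon v)$ for every $\epsilon>0$. The following is proved in Appendix~\ref{app:clock}.

\begin{proposition}\label{prop:exact}
Let $f$ be a mixture threshold \eqref{eq:mix}, and let $\epsilon\to0$. For independent $\Ber(\mu)$ rewards, $\P(\exists t:K_t\ge f(\epsilon V_t))\to\delta$. For independent rewards with any fixed nondegenerate law on $[0,1]$ of mean $\mu$, $\P(\exists t:\Lambda_t>0,\ \Lambda_t\ge f(\epsilon W_t))\to\delta$.
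\end{proposition}

\section{Analysis of the Sample Clock}\label{sec:sample}

In this section $\ell=\log(1/\delta)$ and $\varphi(x)=x^{1/4}/\sqrt{\log x}$. The letter $C$ denotes universal constants that may change between occurrences. Since $P^*$ is nondecreasing and at most $1$, it is enough to prove Theorem~\ref{thm:price} for sufficiently small $\delta$.

The mechanism is as follows. A single line stays close to the level $\ell$ on a time window of relative length $\ell^{-1/2}$. When failures are rare, about $\sqrt\ell/\log\ell$ different failure counts $k$ bring $K_t$ to that level within one such window. Each of them contributes a probability of order $\delta/\sqrt k$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:price}]
Take independent $\Ber(1-p)$ rewards, $\mu=1-p$, and the line $f=f_{\ell,T}$ with $T=\ell/p$. By \eqref{eq:line}, $f(t)\le\ell+1/4$ whenever $\ell\le pt\le\ell+\sqrt\ell$.

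Let $k^*=\lfloor\sqrt\ell/(2\log\ell)\rfloor$. For $1\le k\le k^*$ define $s_k>k$ by
\[
s_k-k-k\log(s_k/k)=\ell+1 .
\]
Clearly $s_k>\ell$. For large $\ell$ we have $k(1+\log(2\ell))\le\sqrt\ell-1$, and so $s_k\le\ell+\sqrt\ell$. Consider the disjoint events
\[
E_k=\big\{V_{\lceil\ell/p\rceil}=V_{\lfloor s_k/p\rfloor}=k\big\}.
\]
Keep $\ell$ fixed and let $p\to0$. On $E_k$, at time $t=\lfloor s_k/p\rfloor$, the statistic equals $K_t=tD(k/t,p)$, which tends to $\ell+1$. For small $p$, each $E_k$ therefore implies a crossing. By the Poisson limit theorem,
\[
\P(E_k)\to e^{-s_k}\frac{\ell^k}{k!}=e^{-\ell-1}\,\frac{k^ke^{-k}}{k!}\Big(\frac{\ell}{s_k}\Big)^k\ge\frac{e^{-3}\delta}{\sqrt k}.
\]
Here we used $k!\le e\sqrt k\,(k/e)^k$ and $(s_k/\ell)^k\le e^{k/\sqrt\ell}\le e$. Summing over $k$ gives $P^*(\delta)\ge e^{-3}\delta\sqrt{k^*}$, which has order $\delta\varphi(\ell)$.
\end{proof}

\begin{remark}
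The same example, with the threshold $f(\cdot/\beta)$, defeats the clock $V_t+\beta\sum_{j\le t}Y_j$ for every fixed $\beta>0$. A linear clock that works for all means can thus give no weight to successes.
\end{remark}

The upper bound needs two lemmas, both proved in Appendix~\ref{app:sample}. Given $f$ and integers $j\ge1$ and $i$, define the \emph{cell}
\[
\mathcal C_{j,i}=\big\{v>0:\ j\le f(v)<j+1,\ \ i\le\sqrt j\log v<i+1\big\}.
\]
We call $j$ its level, and write $N_j$ for the number of nonempty cells of level $j$. The first lemma says that a threshold must pay for every cell it occupies.

\begin{lemma}\label{lem:pack}
For sufficiently small $\delta$, every $\delta$-threshold satisfies $f\ge\ell-\log2$ and $\sum_jN_je^{-j}\le C\delta$.
\end{lemma}

The second bounds the cost of one cell for $K_t$. Since $K_t\le tH(1)$, the level $j$ cannot be reached before time $t_j=j/H(1)$.

\begin{lemma}\label{lem:cover}
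Let $j\ge2$ and let $\mathcal U$ be an interval of length $j^{-1/2}$. Then
\[
\P\big(\exists t:\ \log(t/t_j)\in\mathcal U,\ K_t\ge j\big)\le C\varphi(j)e^{-j}.
\]
If $\mathcal U\subset[1,\infty)$, the right side can be replaced by $Ce^{-j}$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:price}]
If $K_t\ge f(t)$, then $t$ lies in a cell of some level $j\ge\ell-2$, and $K_t\ge j$. On the scale $\log(t/t_j)$, each cell of level $j$ lies in its own interval of length $j^{-1/2}$. Intervals inside $(-\infty,0)$ contribute nothing, and at most $3\sqrt j$ of the intervals meet $[0,1)$. Lemma~\ref{lem:cover} gives
\[
\P\big(\exists t:K_t\ge f(t)\big)\le C\sum_jN_je^{-j}+C\sum_{j\ge\ell-2}\min\{N_j,3\sqrt j\}\,\varphi(j)e^{-j}.
\]
By Lemma~\ref{lem:pack} the first sum is at most $C\delta$. In the second sum, the terms with $j\le2\ell$ have $\varphi(j)\le C\varphi(\ell)$, so they total at most $C\delta\varphi(\ell)$. The other terms total at most $C\sum_{j>2\ell}je^{-j}\le C\delta$.
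\end{proof}

\section{Consequences for Crowdsourcing}\label{sec:bandit}

Consider $n$ arms with independent rewards in $[0,1]$ and means $\mu_i\in(0,1)$. For each $\epsilon$ choose any $\epsilon$-threshold $f_\epsilon$. For an arm with $t$ ratings and total score $S_t$, put $\bar\mu_t=\max\{\hat\mu_t,1/t\}$ and
\begin{align*}
L(t,\epsilon)&=\inf\big\{m\le\tilde\mu_t:\ tD(\tilde\mu_t,m)<f_\epsilon(\max\{t-S_t,1\})\big\},\\
U(t,\epsilon)&=\sup\big\{m\ge\bar\mu_t:\ tD(\bar\mu_t,m)<f_\epsilon(\max\{S_t,1\})\big\}.
\end{align*}
By Theorem~\ref{thm:clock}(i), each bound holds at all times with probability at least $1-\epsilon$. The clocks do not involve $m$, so the bounds are computed by the usual bisection.

The lil-KLUCB algorithm stops when the lower bound of the leading arm, at level $\delta/(n-1)$, exceeds the upper bounds of all other arms, at level $\delta$. A wrong answer requires a failure of the best arm's upper bound or of another arm's lower bound. So the algorithm keeps the guarantee $1-2\delta$ of \cite{MNT} with any thresholds $f_\epsilon$, for example \eqref{eq:stitch}. We claim no new order of sample complexity here.

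Bounds that pool evidence across arms transfer as well. Suppose one arm is sampled in each round, by any adaptive rule. Let $(G_i(t),V_i(t))$ be the pair of Theorem~\ref{thm:clock} computed from the samples of arm $i$ after $t$ rounds. For each arm we fix in advance whether to use the rewards or their complements.

\begin{corollary}
For every probability measure $F$ on $[0,\infty)^n$,
\[
\P\Big(\exists t:\ \int\exp\Big(\sum_{i\le n}\big(\lambda_iG_i(t)-\tfrac12\lambda_i^2V_i(t)\big)\Big)F(d\lambda)\ge1/\delta\Big)\le\delta .
\]
The same holds for the pairs of Theorem~\ref{thm:EL}.
\end{corollary}

\begin{proof}
The proofs in Section~\ref{sec:clock} bound the integrand by a product of supermartingales, one for each arm, that depend continuously on $\lambda$. Only the factor of the sampled arm changes in a round, so the product is a supermartingale. Integrate it and apply Ville's inequality.
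\end{proof}

\appendix

\section{Proofs for Sections~\ref{sec:main} and~\ref{sec:clock}}\label{app:clock}

\begin{proof}[Proof of Theorem~\ref{thm:clock}(iii)]
Let $c=f(1)$, which we may assume finite. Part (ii) covers the times with $V_t\ge1$. It remains to show that $\P(\exists t:V_t<1,\ K_t\ge c)\le e^{1-c}$.

Choose a real $\tau>1/(1-\mu)$ with $\tau H(1-1/\tau)=c$, and let $q=1-1/\tau$. Suppose that $V_t<1$ and $K_t\ge c$. If $t\ge\tau$, then $\hat\mu_t>1-1/t\ge q$. If $t<\tau$, then $H(\hat\mu_t)\ge c/t>H(q)$ and $\hat\mu_t>\mu$. In both cases $\hat\mu_t\ge q$.

Let $\rho=A_q(1)/H(1)=\log(q/\mu)/\log(1/\mu)\in(0,1)$. The function $A_q-\rho H$ is concave and is nonnegative at $q$ and at $1$, hence on $[q,1]$. So $\log M^q_t\ge\rho K_t\ge\rho c$. Also $c=\tau H(q)\le\tau q\log(1/\mu)=(\tau-1)\log(1/\mu)$, which gives
\[
(1-\rho)c\le(\tau-1)\log\frac{\tau}{\tau-1}\le1 .
\]
Thus $M_t^q\ge e^{c-1}$, and Ville's inequality finishes the proof.
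\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:LIL}]
We use the standard sub-Gaussian peeling argument, as in \cite{Garivier,KCG}. Let $f=a+\frac12\log(2a)$ on $[1,\infty)$ and $f=\infty$ on $(0,1)$. Put $v_0=1$, $\Delta_m=\sqrt{8/f(v_m)}$ and $v_{m+1}=v_me^{\Delta_m}$. Since $f$ is finite and nondecreasing on $[1,\infty)$, we have $v_m\to\infty$.

On $[v_m,v_{m+1}]$, the function $f$ lies above the line \eqref{eq:line} with $T=\sqrt{v_mv_{m+1}}$ and
\[
c=\frac{f(v_m)}{\cosh^2(\Delta_m/4)}\ge f(v_m)\Big(1-\frac{\Delta_m^2}{16}\Big)=f(v_m)-\tfrac12 .
\]
By a union bound, $f$ is a $\delta'$-threshold with $\delta'=\sqrt e\sum_me^{-f(v_m)}$. Monotonicity also gives $e^{-f(v_{m+1})}\le\int_{v_m}^{v_{m+1}}\sqrt{f/8}\,e^{-f}\,dv/v$. By Theorem~\ref{thm:clock}(iii),
\[
\P\big(\exists t:K_t\ge f(t)\big)\le(e+\sqrt e)e^{-f(1)}+\sqrt{e/8}\int_1^\infty\sqrt{f(v)}\,e^{-f(v)}\frac{dv}v .
\]
Since $f\le2a$, we have $\sqrt fe^{-f}\le e^{-a}$. Direct integration gives $\int_1^\infty e^{-a(v)}dv/v=e^{-a(1)}/\eta$. As $a(1)\ge\log3$, the right side is at most
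\[
e^{-a(1)}\Big(\frac{e+\sqrt e}{\sqrt{2\log3}}+\frac1\eta\Big)\le e^{-a(1)}(3+1/\eta)=\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Both probabilities are at most $\delta$. For the converse we use the formula of Robbins and Siegmund \cite{RS}: if $f$ is given by \eqref{eq:mix} and $B$ is a standard Brownian motion, then $\P(\exists v>0:B(v)>\sqrt{2vf(v)})=\delta$.

Let $\sigma^2=\E\xi_1^2$ and $Z_t=\sum_{j=1}^t\xi_j/(\sigma\sqrt t)$. For Bernoulli rewards, Taylor's formula gives $K_t=(Z_t^+)^2/2+o_P(1)$, and $V_t/t\to1-\mu$.

For bounded rewards, $\Phi_t'(0)=O_P(\sqrt t)$ and $-\Phi_t''\ge\mu^2\sum_j\xi_j^2$. Hence $\gamma_t=O_P(t^{-1/2})$, and $-\Phi_t''=t\sigma^2(1+o_P(1))$ uniformly on $[0,\gamma_t]$. Since $\Lambda_t=\int_0^{\gamma_t}-y\Phi_t''(y)\,dy$, it follows that $\Lambda_t=(Z_t^+)^2/2+o_P(1)$, and that $W_t=t\sigma^2(1+o_P(1))$ on $\{\Lambda_t>0\}$.

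Fix $v_1,\dots,v_m>0$. Consider the times $\lfloor v_i/(\epsilon\beta)\rfloor$, where $\beta=1-\mu$ in the first case and $\beta=\sigma^2$ in the second. The values of $Z$ at these times converge jointly in law to $(B(v_i)/\sqrt{v_i})_i$. As $f$ is continuous, the lower limit of either probability is at least $\P(\exists i:B(v_i)>\sqrt{2v_if(v_i)})$. This tends to $\delta$ as the points $v_i$ exhaust the positive rationals.
\end{proof}

\section{Proofs for Section~\ref{sec:sample}}\label{app:sample}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
\textbf{A family of test processes.} Take finitely many points $v_p$ with $f_p=f(v_p)<\infty$. Put $y_p=\sqrt{2v_pf_p}$ and $a_p=\frac12\log(2f_p/v_p)$. For $\lambda\ge0$ write $\rho_p=\lambda e^{-a_p}$, so that
\[
\lambda y_p-\lambda^2v_p/2=f_p-f_p(1-\rho_p)^2 .
\]
We claim that for every $\kappa>0$,
\begin{equation}\label{eq:test}
\sup_{\lambda\ge0}\ \kappa\sum_pe^{-f_p(1-\rho_p)^2}\le\tfrac12\quad\Longrightarrow\quad w:=\kappa\sum_pe^{-f_p}\le\delta .
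\end{equation}
Taking $\lambda=0$ shows that $w\le1/2$. Let $(G_1,Q_1)$ equal $(y_p,v_p)$ with probability $\kappa e^{-f_p}$, and $(-b,0)$ with probability $1-w$, where $b$ is large. Keep the pair constant after time $1$.

For $\lambda\ge\lambda_0=(\log2)/b$, the mean of $\exp(\lambda G_1-\lambda^2Q_1/2)$ is at most $\frac12+\frac12$. For $\lambda\le\lambda_0$ it is at most $we^{\lambda\max_py_p}+(1-w)e^{-\lambda b}$. This convex function of $\lambda$ equals $1$ at $0$, and its value at $\lambda_0$ tends to $(1+w)/2<1$ as $b\to\infty$. So the pair is sub-Gaussian for large $b$. It crosses the threshold with probability $w$, which proves \eqref{eq:test}.

A single point with $\kappa=1/2$ gives $f\ge\ell-\log2$.

\medskip\noindent
\textbf{Thinning the cells.} Take any finite collection of nonempty cells. Choose one point $v_p$ in each, and let $j_p$ be its level. Within level $j$, the value $\log f_p$ varies by at most $1/j$. Hence
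\begin{equation}\label{eq:count}
\text{an interval of length $R$ contains $a_p$ for at most $2R\sqrt j+3$ points of level $j$.}
\end{equation}
List the points in order of nondecreasing level. Keep $p'$ unless an earlier kept point $p$ satisfies
\[
|a_p-a_{p'}|\le(1+j_{p'}-j_p)/\sqrt{j_p}.
\]
By \eqref{eq:count}, a kept point $p$ causes at most $C(1+d)^{3/2}$ points of level $j_p+d$ to be discarded. Therefore
\[
\sum_{\text{all }p}e^{-j_p}\le C\,\Sigma,\qquad\text{where }\ \Sigma=\sum_{\text{kept }p}e^{-f_p}.
\]

\medskip\noindent
\textbf{Testing the kept points.} Fix $\lambda\ge0$. We split $\sum_{\text{kept }p}e^{-f_p(1-\rho_p)^2}$ into three parts.
\begin{itemize}
\item If $\rho_p\le1/(j_p+1)$, the term is at most $e^{2-f_p}$. These terms total at most $e^2\Sigma$.
\item If $1/(j_p+1)<\rho_p\le1/2$, the term is at most $e^{-j_p/4}$. By \eqref{eq:count} there are at most $2\sqrt j\log(j+1)+3$ such points of level $j$. These terms total at most $C$.
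\item If $\rho_p>1/2$, then $|1-\rho_p|\ge\frac12|\log\rho_p|$. The term is thus at most $e^{-z_p^2/4}$, where $z_p=\sqrt{j_p}\,|a_p-\log\lambda|$. Let $R\ge1$ be an integer, and let $p$ precede $p'$ among the kept points with $z\le R$. Then $|a_p-a_{p'}|\le2R/\sqrt{j_p}$, so the thinning rule forces $1+j_{p'}-j_p<2R$. These points therefore occupy at most $2R$ levels, and by \eqref{eq:count} there are at most $4R+3$ of them on each level. The terms total at most $\sum_{R\ge1}2R(4R+3)e^{-(R-1)^2/4}\le C$.
\end{itemize}
The whole sum is at most $C_1(1+\Sigma)$ for a universal $C_1$. Applying \eqref{eq:test} with $\kappa=1/(2C_1(1+\Sigma))$ gives $\Sigma/(1+\Sigma)\le2C_1\delta$. For $\delta\le1/(4C_1)$ this yields $\Sigma\le4C_1\delta$. The finite collection of cells was arbitrary, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Only times with $u=\log(t/t_j)\ge0$ matter. For $u\ge0$ define $x(u)\in(\mu,1]$ by $H(x(u))=e^{-u}H(1)$. Then $K_t\ge j$ if and only if $\hat\mu_t\ge x(u)$. Let
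\[
\theta(x)=H'(x)=\log\frac{x(1-\mu)}{\mu(1-x)},\qquad \theta(1)=\infty .
\]

\medskip\noindent
\textbf{The variation of the slope.} For $u>0$, abbreviate $x=x(u)$, $\theta=\theta(x)$ and $H=H(x)$. Then
\[
w(u):=-\frac{d}{du}\log\theta(x(u))=\frac{H}{\theta^2x(1-x)} .
\]
Let $\omega(u)=u\log(e/u)$ for $u\le1$ and $\omega(u)=1$ for $u\ge1$. This function is nondecreasing and at most $1$. We claim that
\begin{equation}\label{eq:w}
w(u)\le18/\omega(u).
\end{equation}
Put $z=(1-\mu)/(1-x)$. On $[\mu,x]$ we have $1/\theta'(y)=y(1-y)\le x(1-\mu)$. Hence $H=\int_\mu^x\theta(y)\,dy\le x(1-\mu)\theta^2/2$, that is, $w\le z/2$. This proves \eqref{eq:w} when $z\le e$.

If $z>e$, then $x>1/2$ and $\theta\ge\log z>1$. The identity $H(1)-H=(1-x)\theta+\log(1/x)$ and the bound $\log(1/x)\le2(1-x)$ give
\[
\frac{(1-x)\theta}{H}\ \le\ e^u-1\ \le\ \frac{3(1-x)\theta}{H}.
\]
The second inequality yields $w\le6/(u\theta)$, which proves \eqref{eq:w} for $u\ge1$. Since $H\le(1-\mu)\theta$, the first yields $e^u-1\ge1/z\ge e^{-\theta}$. For $u\le1$ we get $2u\ge e^{-\theta}$, hence $\log(e/u)\le3\theta$. This completes the proof of \eqref{eq:w}.

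\medskip\noindent
\textbf{One supermartingale for a short interval.} Let $0\le u_1<u_2$ and $q=x(u_2)$. Suppose $K_t\ge j$ at a time with $u\in[u_1,u_2]$, and write $x=x(u)$. Then $\log M_t^q\ge tA_q(x)=j-tD(x,q)$. Because $\theta$ is positive and increasing on $(\mu,1)$,
\[
tD(x,q)=t\int_q^x\big(\theta(y)-\theta(q)\big)dy\le t\big(H(x)-H(q)\big)\Big(1-\frac{\theta(q)}{\theta(x)}\Big).
\]
Here $t(H(x)-H(q))=j(1-e^{u-u_2})\le j(u_2-u_1)$. The last factor is at most $\min\{1,\int_{u_1}^{u_2}w\}$. By \eqref{eq:w} and Ville's inequality, the probability that $K_t\ge j$ for some $u\in[u_1,u_2]$ is at most $e^{-j+R(u_1,u_2)}$, where
\[
R(u_1,u_2)=\min\Big\{j(u_2-u_1),\ \frac{18j(u_2-u_1)^2}{\omega(u_1)}\Big\},
\]
and the second entry is read as $\infty$ when $u_1=0$.

\medskip\noindent
\textbf{Covering $\mathcal U$.} There are three cases.
\begin{itemize}
\item If $\mathcal U\subset[1,\infty)$, the whole interval has $R\le18$. This is the last claim of the lemma.
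\item If $\mathcal U\subset[j^{-1/2},\infty)$, then $\omega\ge\frac12j^{-1/2}\log j$ on $\mathcal U$. Split $\mathcal U$ into $\lceil\varphi(j)\rceil$ equal pieces. Each has $R\le36$.
\item Otherwise it is enough to cover $[0,2j^{-1/2}]$. Put $b_m=m^2(\log j)/j$. Split $[0,b_1]$ into $\lceil\log j\rceil$ equal pieces, each with $R\le1$. Then use $[b_m,b_{m+1}]$ for every $m\ge1$ with $b_m\le2j^{-1/2}$. There are at most $\sqrt2\,\varphi(j)$ such $m$. For each of them $\omega(b_m)\ge\frac12b_m\log j$, so $R\le36(2m+1)^2/m^2\le324$.
\end{itemize}
In every case at most $C\varphi(j)$ pieces are used, and each has probability at most $Ce^{-j}$.
\end{proof}

\end{document}
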